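\documentclass[reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\bZ}{\mathbf Z}
\newcommand{\bS}{\mathbf S}
\newcommand{\bM}{\mathbf M}
\newcommand{\bX}{\mathbf X}
\newcommand{\cE}{\mathcal E}
\newcommand{\cL}{\mathcal L}
\newcommand{\cC}{\mathcal C}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title[LDP for mildly stationary autoregressive models]{Large deviations for mildly stationary autoregressive models and a phase transition in their universality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider the least squares estimator in an autoregressive model of any order whose dominant roots lie inside the unit circle at a distance of order $1/\kappa_n$, where $\kappa_n\to\infty$ and $\kappa_n=o(n)$. The roots may be multiple or complex, and the noise is sub-Gaussian. We prove the full large deviation principle at speed $n/\kappa_n$ and find a phase transition at $\kappa_n\asymp\sqrt n$. Above this scale the rate function is explicit and does not depend on the noise. For every bounded noise, the Gaussian rate function fails at and below this scale. As applications, we obtain large deviations for the Durbin--Watson statistic in the model with dependent errors, and moderate deviations for the least squares estimator at all lower speeds.
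\end{abstract}

\maketitle

\section{Introduction}

\noindent Autoregressions with roots close to the unit circle are a standard description of persistent time series. Their limit laws do not depend on the distribution of the noise, and it is natural to ask how far into the tails this remains true. We study this question for the model
\begin{equation}\label{model}
X_{k,n}=\phi_{1,n}X_{k-1,n}+\dots+\phi_{p,n}X_{k-p,n}+V_k,\qquad 1\le k\le n,
\end{equation}
where $(V_k)_{k\ge1}$ is i.i.d.\ and centred, and $X_{k,n}=V_k=0$ for $k\le0$. We drop the index $n$ from $X_{k,n}$. With $\bX_k=(X_k,\dots,X_{k-p+1})^\top$, the least squares estimator of $\phi_n=(\phi_{j,n})_{j\le p}$ is
\[
\hat\phi_n=\Big(\sum_{k=1}^n\bX_{k-1}\bX_{k-1}^\top\Big)^{-1}\sum_{k=1}^n\bX_{k-1}X_k .
\]
The case $p=2$ contains the first-order model with dependent errors,
\begin{equation}\label{dep}
X_k=\theta_nX_{k-1}+\varepsilon_k,\qquad \varepsilon_k=\rho_n\varepsilon_{k-1}+V_k .
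\end{equation}
For this model one also uses the two-stage estimators and the Durbin--Watson statistic,
\[
\hat\theta_n=\frac{\sum X_kX_{k-1}}{\sum X_{k-1}^2},\qquad
\hat\rho_n=\frac{\sum\hat\varepsilon_k\hat\varepsilon_{k-1}}{\sum\hat\varepsilon_{k-1}^2},\qquad
\hat d_n=\frac{\sum(\hat\varepsilon_k-\hat\varepsilon_{k-1})^2}{\sum\hat\varepsilon_k^2},
\]
where $\hat\varepsilon_k=X_k-\hat\theta_nX_{k-1}$ and the sums run over $1\le k\le n$. A statistic is set to zero when it is undefined.

Two settings are classical. Firstly, for fixed coefficients in the stationary region the estimators are asymptotically normal; see Anderson \cite{And} and, for \eqref{dep}, Bercu \& Pro\"ia \cite{BP}. Secondly, the coefficients may vary with $n$. A root $1+\gamma/n$ leads to functionals of the Ornstein--Uhlenbeck process (Phillips \cite{Ph}). The \emph{mildly stationary} roots $1+\gamma/\kappa_n$ of Phillips \& Magdalinos \cite{PM}, with $\gamma<0$ and $1\ll\kappa_n\ll n$, connect the two settings. Badreau \& Pro\"ia \cite{BaP} treat higher orders.

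Recall that a sequence $(\Xi_n)$ satisfies the large deviation principle (LDP) with speed $a_n$ and good rate function $I$ if $I$ has compact level sets and, for every Borel set $B$,
\[
-\inf_{B^\circ}I\le\liminf_{n\to\infty}\frac{\log P(\Xi_n\in B)}{a_n}\le\limsup_{n\to\infty}\frac{\log P(\Xi_n\in B)}{a_n}\le-\inf_{\bar B}I .
\]
Our general reference is Dembo \& Zeitouni \cite{DZ}.

For a fixed coefficient and Gaussian noise, large deviations in the first-order model are due to Bercu, Gamboa \& Rouault \cite{BGR} and Bercu \cite{Ber}. The Ornstein--Uhlenbeck process was treated by Florens-Landais \& Pham \cite{FP} and Bercu \& Richou \cite{BR}. Moderate deviations for fixed coefficients are in Worms \cite{Wo} and Bitseki Penda \emph{et al.}\ \cite{BDP}.

In the mildly stationary case, the results known to us concern moderate deviations, at a speed $b_n^2$ well below $n/\kappa_n$. Miao \emph{et al.}\ \cite{MWY} treat $p=1$ when $b_n^2\kappa_n^4=o(n)$. Pro\"ia \cite{Pr} treats any order, with distinct limiting roots, when $b_n^2\kappa_n^{3+\eta}=o(n)$ for some $\eta>0$. Jiang, Yang \& Yu \cite{JYY}, whose paper is our starting point, treat \eqref{dep} when $b_n^2\kappa_n^5=o(n)$ or $b_n^2\kappa_n^{11}=o(n)$, according to the sign of $\rho_n$. Large deviations and multiple roots are both left open in \cite[Section 2.3]{Pr}.

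The main contribution of this paper is the LDP at speed $n/\kappa_n$, for every order and for dominant roots of any multiplicity near any points of the unit circle. There are three phases.
\begin{itemize}
\item If $\kappa_n\gg\sqrt n$, the rate function is explicit and is the same for all sub-Gaussian noises. For bounded noise this condition is also necessary for the Gaussian rate function to hold.
\item If $\kappa_n\asymp\sqrt n$, the rate function involves the whole Cram\'er transform. In the first-order model, the joint rate function determines the law of the noise.
\item If $\kappa_n\ll\sqrt n$, a third rate function appears. For the first-order model with bounded noise it is explicit, and it depends on the noise through a single number, the optimal sub-Gaussian variance proxy.
\end{itemize}
The proof shows that a deviation is the sum of a small feedback acting at all times and a much larger drift acting at $o(n)$ times. Only the second part depends on the law of the noise.

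Section 2 states the results and Section 3 proves them. Three technical lemmas are proved in Section 4.

\section{Main results}

\subsection{Assumptions}

Put $\Phi_n(z)=1-\sum_j\phi_{j,n}z^j=\prod_{j=1}^p(1-\lambda_{j,n}z)$ and
\[
T_n=n/\kappa_n,\qquad r_n=\sqrt n/\kappa_n,\qquad \Lambda(\lambda)=\log Ee^{\lambda V_1},\qquad \ell(u)=\sup_\lambda\{\lambda u-\Lambda(\lambda)\}.
\]
We often write $\kappa$ and $T$ for $\kappa_n$ and $T_n$. The first two conditions below are in force throughout.

\smallskip
\noindent(H-I) $EV_1=0$, $EV_1^2=1$, and $E\exp(t_0V_1^2)<\infty$ for some $t_0>0$.

\smallskip
\noindent(H-II) $\kappa_n\to\infty$ and $T_n\to\infty$. For some $1\le q\le p$ and all $j\le q$,
\[
\lambda_{j,n}=\omega_j\Big(1+\frac{\gamma_{j,n}}{\kappa_n}\Big),\qquad |\omega_j|=1,\qquad \gamma_{j,n}\to\gamma_j,\qquad \operatorname{Re}\gamma_j<0 .
\]
The other roots converge to points of the open unit disc.

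\smallskip
\noindent(H-III) $r_n\to r\in[0,\infty]$. If $r=\infty$, the limits $s_\pm^2=\lim_{\lambda\to\pm\infty}2\Lambda(\lambda)/\lambda^2$ exist.

\smallskip
The estimators are scale invariant, so unit variance is no restriction. For bounded noise $s_\pm=0$. By (H-I), the \emph{variance proxy}
\[
s^2=\sup_{\lambda\ne0}2\Lambda(\lambda)/\lambda^2
\]
lies in $[1,\infty)$, and
\begin{equation}\label{ell}
\inf_{u\neq0}\frac{\ell(u)}{u^2}=\frac1{2s^2},\qquad \lim_{u\to0}\frac{\ell(u)}{u^2}=\frac12 .
\end{equation}

\subsection{Normalization and rate functions}

We separate the roots in the manner of Chan \& Wei \cite{CW}. Let $\mathsf L$ be the lag operator. Let $\omega$, with $\operatorname{Im}\omega\ge0$, occur $m\ge1$ times among the $\omega_j$, and let $\Phi_{\omega,n}$ be the corresponding factor of $\Phi_n$. With $D_\omega=\kappa(1-\omega\mathsf L)$, put
\[
Z_k^\omega=\big(\kappa^{1/2-m}D_\omega^i\,\Phi_{\omega,n}(\mathsf L)^{-1}V_k\big)_{0\le i<m}.
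\]
For large $n$ this block lies in $\R^m$ if $\omega=\pm1$, and in $\mathbb C^m\simeq\R^{2m}$ otherwise. Together the blocks form $Z_k\in\R^q$. If $\Psi_n$ is the factor of $\Phi_n$ with $j>q$, put $W_k=(\mathsf L^i\Psi_n(\mathsf L)^{-1}V_k)_{0\le i<p-q}$. Since $V_k=\Phi_n(\mathsf L)X_k$,
\[
\bZ_k:=(Z_k,W_k)=R_n\bX_k
\]
for a deterministic matrix $R_n$. By partial fractions, $R_n$ is invertible for large $n$.

If $\omega_j=\omega$, then $\kappa(1-\lambda_{j,n}\mathsf L)=(1+\gamma_{j,n}/\kappa)D_\omega-\gamma_{j,n}$. Hence $D_\omega Z_k^\omega=\tilde A_nZ_k^\omega+\sqrt\kappa\,\tilde\beta_nV_k$, where $\tilde\beta_n\to(0,\dots,0,1)^\top$ and $\tilde A_n$ tends to the companion matrix $A^\omega$ of $\prod_{j:\omega_j=\omega}(z-\gamma_j)$. Solving for $Z_k^\omega$ gives
\begin{equation}\label{rec}
Z_k=U\big[(\Id+A_n/\kappa)Z_{k-1}+\kappa^{-1/2}\beta_nV_k\big],\qquad W_k=F_nW_{k-1}+\mathsf eV_k ,
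\end{equation}
where $A_n$ commutes with $U$ and $(A_n,\beta_n,F_n)\to(A,\beta,F)$. On the block $\omega$, the orthogonal matrix $U$ is multiplication by $\omega$, while $A=A^\omega$ and $\beta=(0,\dots,0,\bar\omega)^\top$. The matrix $A$ is \emph{stable}, that is, its eigenvalues have negative real parts. The matrix $F$ has spectral radius less than one, and $\mathsf e=(1,0,\dots,0)^\top$. Let $\Gamma_W$ solve $\Gamma_W=F\Gamma_WF^\top+\mathsf e\mathsf e^\top$. It is positive definite, because $F$ is a companion matrix.

For a sequence $f$, write $\av f=n^{-1}\sum_{k=1}^nf_k$ and $f_-=(f_{k-1})_k$. Our basic statistic is
\[
\Xi_n=(\bS_n,\bM_n,Y_n)=\big(\av{\bZ_-\bZ_-^\top},\ \sqrt\kappa\,\av{\bZ_-V},\ Z_n/\sqrt T\big).
\]
When $\bS_n$ is invertible, the normalized error of the estimator is
\begin{equation}\label{chat}
\hat c_n:=\sqrt{\kappa_n}\,(R_n^\top)^{-1}(\hat\phi_n-\phi_n)=\bS_n^{-1}\bM_n .
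\end{equation}

Let $G$ be the compact abelian group generated by $U$, with Haar probability $dg$. Put
\[
\Pi(B)=\int_GgBg^\top dg,\qquad \Sigma=\Pi(\beta\beta^\top),
\]
\[
\cL(S,M)=AS+SA^\top+\Pi(\beta M^\top+M\beta^\top).
\]
The rate function has two ingredients.

\smallskip
\emph{Feedback.} For $c\in\R^q$ let $A(c)=A+\Pi(\beta c^\top)$, and let $\cC=\{c:A(c)\text{ is stable}\}$. For $c\in\cC$, let $\Gamma(c)$ solve
\[
A(c)\Gamma(c)+\Gamma(c)A(c)^\top+\Sigma=0 .
\]
Note that $\cL(S,Sc)=A(c)S+SA(c)^\top$ whenever $S$ is symmetric and $\Pi S=S$.

\smallskip
\emph{Localized drift.} Let $\Omega=(-\infty,0]\times G$, with the measure $dt\,dg$. For real $v\in L^2(\Omega)$, extended by zero to $t>0$, put
\[
x_v(t)=\int_{-\infty}^t\int_Ge^{(t-t')A}g\beta\,v(t',g)\,dg\,dt',\qquad z_v(t,g)=g^\top x_v(t),
\]
\[
\Theta(v)=(S(v),M(v),y(v))=\Big(\int_\Omega z_vz_v^\top,\ \int_\Omega z_vv,\ x_v(0)\Big),
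\]
\[
\Theta^\circ(v)=(S^\circ(v),M(v),0),\qquad S^\circ(v)=\int_{\R\times G}z_vz_v^\top .
\]
The cost of $v$ is $\cE_r(v)=\int_\Omega\ell_r(v)$, where
\[
\ell_0(u)=\frac{u^2}2,\qquad \ell_r(u)=\frac{\ell(ru)}{r^2}\quad(0<r<\infty),\qquad \ell_\infty(u)=\frac{u^2}{2s_\pm^2}\quad(\pm u>0),
\]
with $\ell_\infty(0)=0$ and $1/0=\infty$. Let $K_r$ be the lower semicontinuous envelope of
\[
\vartheta\mapsto\begin{cases}
\inf\{\cE_r(v):\Theta(v)=\vartheta\},& r<\infty,\\
\inf\{\cE_\infty(v)+\tau\cE_1(v'):\tau\ge0,\ \Theta(v)+\tau\Theta^\circ(v')=\vartheta\},& r=\infty .
\end{cases}
\]
Finally, put
\begin{align}
I_r(S,M,y)&=\inf_{c\in\cC}\Big\{\tfrac12c^\top\Gamma(c)c+K_r\big(S-\Gamma(c),\,M-\Gamma(c)c,\,y\big)\Big\},\label{Ir}\\
J_r(c)&=\inf_{S,y}I_r(S,Sc,y).\notag
\end{align}

\subsection{Large deviations}

\begin{thm}\label{main}
Assume {\rm(H-III)}. Then $\Xi_n$ satisfies the LDP with speed $n/\kappa_n$ and good rate function
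\[
\mathbf I_r(\bS,\bM,y)=I_r(S,M,y)+\tfrac12N^\top\Gamma_W^{-1}N
\]
if $\bS=\diag(S,\Gamma_W)$ and $\bM=(M,N)$, and $\mathbf I_r=\infty$ otherwise. The normalized error $\hat c_n$ satisfies the LDP with the same speed and good rate function
\[
J_r(c)+\tfrac12c'^\top\Gamma_Wc',\qquad (c,c')\in\R^q\times\R^{p-q}.
\]
\end{thm}

The next theorem describes when the rate function is universal.

\begin{thm}\label{univ}
\begin{enumerate}[\rm(a)]
\item The rate function $I_0$ does not depend on the noise. It equals
\begin{equation}\label{I0}
I_0(S,M,y)=\tfrac12M^\top S^{-1}M+\tfrac12y^\top S^{-1}y
\end{equation}
if
\begin{equation}\label{con}
S>0,\qquad \Pi S=S,\qquad \cL(S,M)+\Sigma=\Pi(yy^\top),
\end{equation}
and it is infinite otherwise. For Gaussian noise, Theorem \ref{main} holds with $I_0$ and $J_0$ for every sequence $(\kappa_n)$, without {\rm(H-III)}.
\item Let $V_1$ be bounded. Then $\hat c_n$ satisfies the same LDP as for Gaussian noise if and only if $\kappa_n/\sqrt n\to\infty$.
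\item If $s=1$, then $I_r\ge I_0$, with equality when $y=0$. If moreover $V_1$ is bounded, then $J_\infty(c)=\frac12c^\top\Gamma(c)c$ on $\cC$, and $J_\infty=\infty$ outside $\cC$.
\end{enumerate}
\end{thm}

At lower speeds the transition is not visible.

\begin{thm}\label{mdp}
Let $b_n\to\infty$ and $b_n^2\kappa_n=o(n)$. Then $\frac{\sqrt n}{b_n}(R_n^\top)^{-1}(\hat\phi_n-\phi_n)$ satisfies the LDP with speed $b_n^2$ and good rate function $\frac12x^\top\diag(\Gamma(0),\Gamma_W)x$.
\end{thm}

In the first-order model the three phases take the following form.

\begin{cor}\label{ar1}
Assume {\rm(H-III)}. Let $p=1$ and $\phi_n=1+\gamma/\kappa_n$ with $\gamma<0$. Then $\kappa_n(\hat\phi_n-1)$ satisfies the LDP with speed $n/\kappa_n$ and good rate function $\mathcal J_r(x)=J_r(x-\gamma)$.
\begin{enumerate}[\rm(a)]
\item If $r=0$, then $\mathcal J_0(x)=(x-\gamma)^2/(4|x|)$ for $x\le\gamma/3$, and $\mathcal J_0(x)=2x-\gamma$ for $x>\gamma/3$.
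\item If $0<r<\infty$, then two different noise laws give different functions $I_r$.
\item If $r=\infty$ and $V_1$ is bounded, then, with $\gamma_*=\gamma\sqrt{1-s^{-2}}$,
\[
\mathcal J_\infty(x)=\frac{(x-\gamma)^2-(x-\gamma_*)_+^2}{4|x|}\quad(x<0),\qquad \mathcal J_\infty(x)=\infty\quad(x\ge0).
\]
\end{enumerate}
\end{cor}

For the model \eqref{dep} we consider the two cases of \cite{JYY}. Let $\gamma_1,\gamma_2<0$ and $\theta_n=1+\gamma_1/\kappa_n$, and let
\[
\text{(Case I)}\quad\rho_n=1+\gamma_2/\kappa_n,\qquad\qquad\text{(Case II)}\quad\rho_n=-1-\gamma_2/\kappa_n .
\]
Put $a=-(\gamma_1+\gamma_2)$.

\begin{cor}\label{dw}
Assume {\rm(H-III)}. All the statements below are at speed $n/\kappa_n$.
\begin{enumerate}[\rm(a)]
\item In Case I, $\kappa_n\big(\hat\theta_n-1,\ \hat d_n,\ 2(1-\hat\rho_n)\big)$ satisfies the LDP. Its rate function is the contraction of $I_r$ by
\begin{equation}\label{map}
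(S,M,y)\mapsto\Big(\frac{S_{12}}{S_{11}},\ (S^{-1})_{22},\ (S^{-1})_{22}\Big[1-\Big(y_2-\frac{S_{12}}{S_{11}}y_1\Big)^2\Big]\Big).
\end{equation}
The rate function of $\kappa_n\hat d_n$ equals
\begin{equation}\label{Id}
\frac{(x-2a)^2}{8x}
\end{equation}
for all $x>0$ if $r=0$, and for all $x>2a\sqrt{1-s^{-2}}$ in general. If $r=\infty$ and $EV_1^4>3$, it is strictly smaller than \eqref{Id} for all small $x>0$.
\item In Case II, $(\hat\rho_n,\hat d_n)$ is exponentially equivalent to $(-\hat\theta_n,2+2\hat\theta_n)$. The estimator $\hat\theta_n$ satisfies the LDP, and its rate function is the contraction of $I_r$ by $(S_{11}-S_{22})/(S_{11}+S_{22})$. If $r=0$ or $s=1$, this rate function equals
\begin{equation}\label{JII}
\Big(\frac{\gamma_1^2}{2(1-x)}+\frac{\gamma_2^2}{2(1+x)}\Big)^{1/2}-\frac a2
\end{equation}
for $|x|<1$, and it is infinite otherwise.
\end{enumerate}
\end{cor}

\subsection{Discussions}

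\begin{enumerate}
\item The threshold is easy to understand when $p=1$. To change $\kappa_n(\hat\phi_n-1)$ through the last observation, one needs $X_n\asymp\sqrt n$. The process remembers about $\kappa_n$ innovations, so each of them must be shifted by about $r_n=\sqrt n/\kappa_n$. The cost of this shift is quadratic when $r_n\to0$. When $r_n\to\infty$, another strategy becomes available, namely to shift about $n/\kappa_n$ innovations by a constant. This gives the term $\tau\cE_1(v')$ in $K_\infty$.

\item The function in Corollary \ref{ar1}(a) is the Ornstein--Uhlenbeck rate function of \cite{FP}, and for $p=1$ formula \eqref{I0} agrees with the joint rate function of \cite{BR}. Second-order expansions of \eqref{Id} and \eqref{JII} at their zeros give $x^2/(16a)$ and $a^3x^2/(16\gamma_1\gamma_2)$. These are the moderate deviation rates of \cite{JYY}.

\item Theorem \ref{mdp} allows multiple roots and every speed $o(n/\kappa_n)$. Corollary \ref{ar1} shows that it cannot be extended to the speed $n/\kappa_n$. For $m$ roots near $1$, the matrix $R_n$ contains the factor $\kappa_n^{1/2-m}$. Pro\"ia \cite{Pr} conjectured that multiplicity would raise the power in the normalization.

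\item Laws with $s=1$ are called sharp sub-Gaussian. They include the Gaussian, uniform and Rademacher laws, whereas $s>1$ if $EV_1^3\ne0$ or $EV_1^4>3$. The same condition governs universality for the largest eigenvalue of a Wigner matrix, where localized and delocalized strategies also compete; see Guionnet \& Husson \cite{GH} and Cook, Ducatez \& Guionnet \cite{CDG}. Our method is different. It combines the relative entropy approach of Dupuis \& Ellis \cite{DE} with the subsequence splitting argument of Kadec \& Pe\l czy\'nski \cite{KP}.

\item We start the process at zero, as in \cite{JYY}; the papers \cite{MWY,Pr} use a stationary initial state. We do not treat heavier tails, explosive roots, or roots approaching the circle at different rates. Outside the cases listed above, the rate function for $r>0$ is left in variational form.
\end{enumerate}

\section{Large deviations for $\hat\phi_n$, $\hat\theta_n$, $\hat\rho_n$ and $\hat d_n$}

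Positive constants $C,\delta$ may change from line to line, and $n$ is large. All the arguments are also valid along subsequences.

\subsection{The deterministic system}

The two lemmas of this subsection are proved in Section 4.

\begin{lem}\label{lin}
\begin{enumerate}[\rm(a)]
\item Let $B=\pm A(c)$. If $B$ is stable, the unique solution of $BS+SB^\top+\Sigma=0$ satisfies $S>0$ and $\Pi S=S$. Conversely, if $BS+SB^\top+\Sigma\le0$ for some $S\ge0$, then $B$ is stable.
\item If $c\in\cC$, then $\|[U(\Id+(A_n+\beta_nc^\top)/\kappa)]^j\|\le Ce^{-\delta j/\kappa}$ for all $j\ge0$.
\end{enumerate}
\end{lem}

Let $\bZ[f]=(Z[f],W[f])$ solve \eqref{rec} with the input $f$ in place of $V$. Taking $c=0$ in (b), we get
\begin{equation}\label{filt}
|Z[f]_k|\le\frac C{\sqrt\kappa}\sum_{j\le k}e^{-\delta(k-j)/\kappa}|f_j|,\qquad |W[f]_k|\le C\sum_{j\le k}e^{-\delta(k-j)}|f_j| .
\end{equation}
For $u\in\R^n$, put
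\[
\Theta_n(u)=\big(\av{Z[u]_-Z[u]_-^\top},\ \sqrt\kappa\,\av{Z[u]_-u},\ Z[u]_n/\sqrt T\big).
\]

\begin{lem}\label{det}
Assume {\rm(H-III)}.
\begin{enumerate}[\rm(a)]
\item If $\Theta_n(u^n)\to\vartheta$, then $\liminf T^{-1}\sum_k\ell(u_k^n)\ge K_r(\vartheta)$.
\item If $K_r(\vartheta)<\infty$, there are vectors $u^n$ with $o(n)$ nonzero coordinates such that $\Theta_n(u^n)\to\vartheta$ and $T^{-1}\sum_k\ell(u_k^n)\to K_r(\vartheta)$.
\item We have $K_r\ge s^{-2}K_0$, and $K_r$ has compact level sets. If $K_r(S,M,y)<\infty$, then $S\ge0$, $\Pi S=S$ and $\cL(S,M)=\Pi(yy^\top)$.
\end{enumerate}
For Gaussian noise, {\rm(a)} and {\rm(b)} hold with $K_0$, without {\rm(H-III)}.
\end{lem}

Define
\begin{equation}\label{If}
I^{\rm f}(S,M)=\sup_h\big\{h^\top M-\tfrac12h^\top Sh\big\}
\end{equation}
on the closed set $\{S\ge0,\ \Pi S=S,\ \cL(S,M)+\Sigma=0\}$, and put $I^{\rm f}=\infty$ elsewhere. This function is lower semicontinuous. If it is finite, then $M=Sc$ for some $c$. By Lemma \ref{lin}(a), we then have $c\in\cC$, $S=\Gamma(c)$ and $I^{\rm f}(S,M)=\frac12c^\top\Gamma(c)c$. On the closed set above, $\|S\|\le C(1+|M|)$ because $A$ is stable. Also $|M|^2\le2\|S\|I^{\rm f}(S,M)$. Hence $I^{\rm f}$ has compact level sets.

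By \eqref{Ir}, $I_r$ is the infimal convolution of $I^{\rm f}$ and $K_r$. So $I_r$ is a good rate function, and \eqref{con} holds wherever it is finite.

\subsection{Martingales and decomposition of the statistics}

Let $\nu$ be the law of $V_1$, and identify $P$ with $\nu^{\otimes n}$. Let $Q_n$ be a law on $\R^n$ with finite relative entropy $H_n=H(Q_n|P)$, and let $E_n$ be its expectation. Let $\nu_k$ be the conditional law of $V_k$ given the past under $Q_n$. Put
\[
u_k=\int x\,\nu_k(dx),\qquad \xi_k=V_k-u_k,\qquad w_k=\sqrt\kappa\,u_k,\qquad h_k=H(\nu_k|\nu).
\]
We use the following standard facts \cite{DE}. For any laws $Q,P$, function $f$ and event $B$,
\begin{gather}
\int f\,dQ\le H(Q|P)+\log\int e^f\,dP,\label{DV}\\
Q(B)\log\frac1{P(B)}\le H(Q|P)+\log2 .\label{ent}
\end{gather}
The chain rule and \eqref{DV} give
\begin{equation}\label{chain}
H_n=E_n\sum_kh_k\ge E_n\sum_k\ell(u_k).
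\end{equation}
If $\ell(u)<\infty$, there is a law $\nu^u$ with mean $u$ and $H(\nu^u|\nu)=\ell(u)$. It is an exponential tilt of $\nu$, or a point mass at an endpoint of the support. Equality holds in \eqref{chain} when $\nu_k=\nu^{u_k}$ for all $k$.

For a random array $f$, put $\|f\|_1=E_n\av{|f|}$ and $\|f\|_2^2=E_n\av{|f|^2}$. Call $f$ \emph{regular} if
\[
\lim_{R\to\infty}\limsup_{n\to\infty}\|f1_{\{|f|>R\}}\|_2=0 .
\]
Sums of regular arrays are regular. So is an array that can be approximated by regular ones in the seminorm $\limsup_n\|\cdot\|_2$. By truncating $f$, we see that
\begin{equation}\label{orth}
f\text{ regular},\quad\|f'\|_1\to0,\quad\|f'\|_2=O(1)\quad\Longrightarrow\quad\big\||f||f'|\big\|_1\to0 .
\end{equation}
Below, $o_Q(1)$ denotes convergence to zero in $Q_n$-probability. The next lemma is proved in Section 4.

\begin{lem}\label{mart}
Let $a_n\to\infty$, $a_n\le T_n$ and $H_n=O(a_n)$.
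\begin{enumerate}[\rm(a)]
\item If the $\psi_{j,n}$ are deterministic and $\sup_n\sum_j|\psi_{j,n}|^2<\infty$, then the array $(\sum_{j\le k}\psi_{k-j,n}\xi_j)_k$ is regular. In particular, $\bZ[\xi]$ is regular. Moreover, $Z[\xi]_n/\sqrt T=o_Q(1)$.
\item $\sqrt{n/a_n}\,\av{\bZ_-\xi}=o_Q(1)$. In particular, $\bM_n=\av{\bZ_-w}+o_Q(1)$.
\item $\Xi_n$ is tight under $Q_n$. Every limit in law $(\bS,(M,N),y)$ almost surely satisfies
\[
\bS=\diag(S,\Gamma_W),\qquad \Pi S=S,\qquad \cL(S,M)+\Sigma=\Pi(yy^\top).
\]
\end{enumerate}
\end{lem}

We can now separate the two mechanisms of deviation.

\begin{lem}\label{split}
Let $H_n=O(T)$ and $w=w'+w''$, where $w'$ is regular and $\|w''\|_1\to0$. Put
\[
u''=w''/\sqrt\kappa,\quad \bZ'=(Z[V-u''],W),\quad \bS_n'=\av{\bZ_-'\bZ_-'^\top},\quad \bM_n'=\av{\bZ_-'w'}.
\]
Then $\bZ'$ is regular and
\[
\Xi_n=(\bS_n',\bM_n',0)+\Theta_n(u'')+o_Q(1),
\]
where $\Theta_n$ is completed by zeros in the coordinates of $W$.
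\end{lem}

\begin{proof}
By \eqref{chain} and \eqref{ell}, $\|w\|_2=O(1)$. By \eqref{filt} and Young's inequality, the map $f\mapsto Z[f/\sqrt\kappa]$ is bounded, uniformly in $n$, for $\|\cdot\|_1$, $\|\cdot\|_2$ and the supremum norm. Hence $Z[w'/\sqrt\kappa]$ is regular, $\|Z[u'']\|_1\to0$ and $\|Z[u'']\|_2=O(1)$. Also $\|W[u]\|_2\le C\|u\|_2\to0$. Together with Lemma \ref{mart}(a), this shows that $\bZ'$ is regular.

By \eqref{orth}, the cross terms in $\bS_n$ and in $\av{\bZ_-w}$ tend to zero. This and Lemma \ref{mart}(b) give the first two components. For the third, \eqref{filt} and the Cauchy--Schwarz inequality give, for every $R$,
\[
|Z[w'/\sqrt\kappa]_n|\le CR+C\sqrt T\,\av{w'^21_{\{|w'|>R\}}}^{1/2}.
\]
With Lemma \ref{mart}(a), we get $Z[V-u'']_n/\sqrt T=o_Q(1)$.
\end{proof}

\subsection{Large deviations for $\hat\phi_n$}

\begin{proof}[Proof of Theorem \ref{main}]
\textbf{Step I.} \emph{The upper bound.} Let $B$ be closed. Consider a subsequence along which $-T^{-1}\log P(\Xi_n\in B)\to L<\infty$. We must show that $L\ge\inf_B\mathbf I_r$. Take $Q_n=P(\,\cdot\,|\,\Xi_n\in B)$, so that $H_n/T\to L$.

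Along a further subsequence, $m_j=\lim_n\|w1_{\{|w|\le j\}}\|_2^2$ exists for every integer $j$. These limits increase to a finite $m$. Choose $j_n\to\infty$ so slowly that $j_n=o(\sqrt\kappa)$ and that $w'=w1_{\{|w|\le j_n\}}$ satisfies $\|w'\|_2^2\to m$. Then $\|w'1_{\{|w'|>j\}}\|_2^2\to m-m_j$, so $w'$ is regular. The remainder $w''=w-w'$ satisfies $\|w''\|_1\le\|w\|_2^2/j_n\to0$. Thus Lemma \ref{split} applies. Put
\[
\alpha_n'=\tfrac12\av{w'^2},\qquad \alpha_n''=T^{-1}\sum_k\ell(u_k'').
\]
The supports of $w'$ and $w''$ are disjoint, and $w'/\sqrt\kappa\to0$ uniformly. So \eqref{chain} and \eqref{ell} give
\begin{equation}\label{budget}
\limsup_nE_n(\alpha_n'+\alpha_n'')\le L .
\end{equation}

By tightness and Skorokhod's theorem, we may assume that, almost surely,
\[
\big(\Xi_n,\bS_n',\bM_n',\Theta_n(u''),\alpha_n',\alpha_n''\big)\to\big(\Xi,\bS',\bM',\vartheta,\alpha',\alpha''\big).
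\]
Then $\Xi=(\bS',\bM',0)+\vartheta\in B$. Lemma \ref{det}(a), applied pathwise, gives $\alpha''\ge K_r(\vartheta)$. Write $\bM'=(M',N)$, and subtract the identities of Lemma \ref{det}(c) from those of Lemma \ref{mart}(c). We obtain
\begin{equation}\label{prime}
\bS'=\diag(S',\Gamma_W),\qquad \Pi S'=S',\qquad \cL(S',M')+\Sigma=0 ,
\end{equation}
and $S'\ge0$ as a limit of Gram matrices. Expanding $\av{(w'-h^\top\bZ_-')^2}\ge0$ gives $\alpha'\ge h^\top\bM'-\frac12h^\top\bS'h$ for all $h\in\R^p$. By \eqref{If},
\[
\alpha'\ge I^{\rm f}(S',M')+\tfrac12N^\top\Gamma_W^{-1}N .
\]
Therefore $\alpha'+\alpha''\ge\mathbf I_r(\Xi)\ge\inf_B\mathbf I_r$. Fatou's lemma and \eqref{budget} complete this step.

\smallskip
\textbf{Step II.} \emph{The lower bound.} Fix $c\in\cC$, $c'\in\R^{p-q}$ and $\vartheta$ with $K_r(\vartheta)<\infty$. Put $\mathbf c=(c,c')$ and $\mathbf\Gamma=\diag(\Gamma(c),\Gamma_W)$. Let $u''$ be the deterministic sequence given by Lemma \ref{det}(b). Define $Q_n$ recursively by $\nu_k=\nu^{u_k}$, where
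\begin{gather*}
u_k=\kappa^{-1/2}w_k'+u_k'',\qquad w_k'=\tilde w_k1_{\{|\tilde w_k|\le\kappa^{1/4},\ u_k''=0\}},\\
\tilde w_k=c^\top\zeta_{k-1}+c'^\top W[\xi]_{k-1},\\
\zeta_k=U\big[(\Id+(A_n+\beta_nc^\top)/\kappa)\zeta_{k-1}+\kappa^{-1/2}\beta_n\xi_k\big],\qquad\zeta_0=0 .
\end{gather*}
Equality holds in \eqref{chain}, so
\begin{equation}\label{Hlow}
H_n/T=\big(\tfrac12+o(1)\big)\|w'\|_2^2+K_r(\vartheta)+o(1).
\end{equation}
Since $|w'|\le\kappa^{1/4}$, we have $H_n=o(n)$, and \eqref{DV} gives $\|\xi\|_2\le\|V\|_2=O(1)$. The $\xi_k$ are orthogonal, so Lemma \ref{lin}(b) gives $\|\tilde w\|_2=O(1)$. Hence $H_n=O(T)$.

By Lemma \ref{mart}(a), $\tilde w$ is regular. As $u''$ has $o(n)$ nonzero coordinates, it follows that $\|w'-\tilde w\|_2\to0$. For the same reason, $\|\sqrt\kappa\,u''\|_1\to0$. Thus Lemma \ref{split} applies. Since $\zeta=Z[\xi+\kappa^{-1/2}c^\top\zeta_-]$,
\[
Z[V-u'']-\zeta=Z\big[(w'-\tilde w)/\sqrt\kappa\big]+\kappa^{-1/2}Z\big[c'^\top W[\xi]_-\big].
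\]
Convolutions commute, so the last term has norm at most $C\kappa^{-1/2}\|Z[\xi]\|_2$. Therefore $\|\bZ'-(\zeta,W[\xi])\|_2\to0$, and
\begin{equation}\label{fb}
\|w'-\mathbf c^\top\bZ_-'\|_2\to0 .
\end{equation}

As in Step I, every limit in law of $(\bS_n',\bM_n')$ satisfies \eqref{prime}. By \eqref{fb} it also satisfies $\bM'=\bS'\mathbf c$. Hence $A(c)S'+S'A(c)^\top+\Sigma=0$, that is, $\bS'=\mathbf\Gamma$. We conclude that
\[
\Xi_n=(\mathbf\Gamma,\mathbf\Gamma\mathbf c,0)+\vartheta+o_Q(1).
\]
Moreover, $\av{w'^2}\to\mathbf c^\top\mathbf\Gamma\mathbf c$ in probability, and also in mean because $w'$ is regular. Let $B$ be an open neighbourhood of the limit of $\Xi_n$. Then \eqref{ent} and \eqref{Hlow} give
\[
\liminf_nT^{-1}\log P(\Xi_n\in B)\ge-\tfrac12\mathbf c^\top\mathbf\Gamma\mathbf c-K_r(\vartheta).
\]
By \eqref{Ir}, this is the lower bound.

\smallskip
\textbf{Step III.} \emph{The estimator.} The matrix $\bS$ is positive definite wherever $\mathbf I_r$ is finite. So $(\bS,\bM)\mapsto\bS^{-1}\bM$ is continuous at all such points. This suffices for the contraction principle \cite[Theorem 4.2.1 and the remarks following it]{DZ}, and \eqref{chat} gives the LDP for $\hat c_n$.
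\end{proof}

\begin{proof}[Proof of Theorem \ref{univ}]
(a) The assertion on Gaussian noise follows from the last sentence of Lemma \ref{det}, since (H-III) was used only through that lemma. We already know that $I_0=\infty$ unless \eqref{con} holds.

Assume \eqref{con}, and put $c_*=S^{-1}(M+\beta)$. Then
\begin{equation}\label{anti}
A(c_*)S+SA(c_*)^\top=\Sigma+\Pi(yy^\top).
\end{equation}
So $-A(c_*)$ is stable, by Lemma \ref{lin}(a). Multiply \eqref{anti} by $S^{-1}$, and the equation of $\Gamma=\Gamma(c)$ by $\Gamma^{-1}$. Taking traces gives
\begin{equation}\label{tr}
2\tr A(c_*)=\beta^\top S^{-1}\beta+y^\top S^{-1}y,\qquad 2\tr A(c)=-\beta^\top\Gamma^{-1}\beta .
\end{equation}
Suppose that $(S,M,y)=(\Gamma,\Gamma c,0)+\Theta(v)$, and write $|h|_\Gamma^2=h^\top\Gamma h$. Completing the squares, we get
\begin{align*}
|c|_\Gamma^2+\int v^2&=M^\top S^{-1}M-\beta^\top S^{-1}\beta+|c-c_*|_\Gamma^2+\int(v-c_*^\top z_v)^2\\
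&=M^\top S^{-1}M+y^\top S^{-1}y+|c-c_*+\Gamma^{-1}\beta|_\Gamma^2+\int(v-c_*^\top z_v)^2 .
\end{align*}
The second line uses \eqref{tr} and $\beta^\top(c-c_*)=\tr A(c)-\tr A(c_*)$. The right side of \eqref{I0} is continuous on $\{S>0\}$. So the resulting lower bound passes to the envelope $K_0$, and $I_0$ is at least the value in \eqref{I0}.

To attain this value, let $\Gamma>0$ solve $A(c_*)\Gamma+\Gamma A(c_*)^\top=\Sigma$. Take
\[
c=c_*-\Gamma^{-1}\beta,\qquad v(t,g)=c_*^\top g^\top e^{tA(c_*)}y .
\]
Then $c\in\cC$, $\Gamma=\Gamma(c)$, $x_v(t)=e^{tA(c_*)}y$ for $t\le0$, and $v=c_*^\top z_v$. The matrix $\Gamma+S(v)$ solves \eqref{anti}, so it equals $S$. Also $\Gamma c+M(v)=Sc_*-\beta=M$. Both squares vanish, which proves \eqref{I0}.

(b) Sufficiency is Theorem \ref{main} with $r=0$. For necessity, suppose that $r_n\to r\in(0,\infty]$ along a subsequence. Rate functions are unique, so it is enough to find $c$ with $J_0(c)<\infty=J_r(c)$.

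Take $c=\tau\Gamma(0)^{-1}\beta$ with $\tau$ large. The triple $(\Gamma(0),\tau\beta,\sqrt{2\tau}\beta)$ satisfies \eqref{con}, so $J_0(c)<\infty$. We have $A(c)=A+\tau\Sigma\Gamma(0)^{-1}$, and $\Sigma\Gamma(0)^{-1}$ has an eigenvalue $\lambda>0$. Hence there are unit vectors $h\in\mathbb C^q$ with $h^*A(c)=\mu h^*$ and $\mu/\tau\to\lambda$. Since $\tau h^*\Sigma h=h^*(\mu\Id-A)\Gamma(0)h$, we have $h^*\Sigma h\ge\delta$ for large $\tau$.

Suppose that $I_r(S,Sc,y)<\infty$, and put $\eta=(h^*\Pi(yy^\top)h)^{1/2}$. If $r<\infty$, every $v$ of finite cost is bounded by $\|V_1\|_\infty/r$. The paths $x_v$ then have a common Lipschitz constant $C$, which gives $h^*Sh\ge\eta^3/(3C)$. If $r=\infty$, then $y=0$ and this inequality is trivial. By \eqref{con},
\[
\eta^2=h^*\Sigma h+2\operatorname{Re}\mu\;h^*Sh\ge\delta+\frac{2\operatorname{Re}\mu}{3C}\,\eta^3 .
\]
For large $\tau$, no $\eta\ge0$ satisfies this. Hence $J_r(c)=\infty$.

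(c) Lemma \ref{det}(c) gives $I_r\ge I_0$. When $y=0$, \eqref{con} means that $(S,M)=(\Gamma(c),\Gamma(c)c)$ with $c\in\cC$. In that case $I_r\le\frac12c^\top\Gamma(c)c=I_0$. Finally, for bounded noise, $I_\infty$ is finite only when $y=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{mdp}]
Put $a_n=b_n^2$, $\mathbf\Gamma=\diag(\Gamma(0),\Gamma_W)$ and $\bar w=\sqrt{n/a_n}\,u$. When $\bS_n$ is invertible, the statistic of the theorem is $\bar c_n=\sqrt{n/a_n}\,\bS_n^{-1}\av{\bZ_-V}$.

Let $H_n=O(a_n)$. Then $\|\bar w\|_2=O(1)$ and $\|w\|_2\to0$. Hence $\|\bZ-\bZ[\xi]\|_2\to0$, the array $\bZ$ is regular, and $(\bM_n,Y_n)=o_Q(1)$. Lemma \ref{mart}(c) gives $\bS_n=\mathbf\Gamma+o_Q(1)$. Let $\bar w'=\bar w1_{\{|\bar w|\le(n/a_n)^{1/4}\}}$. By Lemma \ref{mart}(b) and \eqref{orth},
\[
\mathbf\Gamma\bar c_n=\av{\bZ_-\bar w'}+o_Q(1).
\]
The Cauchy--Schwarz inequality gives $\av{\bar w'^2}\ge\bar c_n^\top\mathbf\Gamma\bar c_n+o_Q(1)$. By \eqref{chain}, $H_n/a_n\ge(\frac12+o(1))\|\bar w'\|_2^2$. Conditioning on a closed set, as in Step I, yields the upper bound.

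For the lower bound at $x$, take $\nu_k=\nu^{u_k}$, where $\bar w_k$ is $x^\top\bZ[\xi]_{k-1}$ truncated at the same level. As in Step II, we get first $H_n=o(n)$ and then $H_n=O(a_n)$. It follows that $\bar c_n=x+o_Q(1)$ and $H_n/a_n\to\frac12x^\top\mathbf\Gamma x$. Now apply \eqref{ent}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{ar1}]
Here $Z=X/\sqrt\kappa$, $U=\beta=1$, $A=\gamma$ and $\hat c_n=\kappa(\hat\phi_n-\phi_n)$. With $x=\gamma+M/S$, the constraint \eqref{con} reads $y^2=1+2xS$.

(a) By \eqref{I0}, $\mathcal J_0(x)$ is the infimum of $\frac12(x-\gamma)^2S+x+\frac1{2S}$ over $S>0$ with $1+2xS\ge0$. The minimizer is $S=1/(x-\gamma)$ if $x>\gamma/3$, and $S=1/(2|x|)$ otherwise.

(b) Since $TY_n=r_n\sum_k\phi_n^{n-k}V_k$,
\[
T^{-1}\log Ee^{\lambda TY_n}\to\mathcal H(\lambda):=r^{-2}\int_0^\infty\Lambda(r\lambda e^{\gamma t})\,dt<\infty\qquad(\lambda\in\R).
\]
By Varadhan's lemma, $I_r$ determines $\mathcal H$. It then determines $\Lambda$, because $\Lambda(r\lambda)=r^2|\gamma|\lambda\mathcal H'(\lambda)$.

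(c) Here $y=0$, so $x<0$ and $S=1/(2|x|)$. We claim that
\[
K_\infty(S'',|\gamma|S'',0)=\gamma^2S''/(2s^2)\qquad(S''\ge0).
\]
The lower bound follows from Young's inequality $\gamma^2S(v)\le\int v^2$ and Lemma \ref{det}(c). For the upper bound, take $v'=u1_{[-L,0]}$ and $\tau=S''/S^\circ(v')$. As $L\to\infty$, the cost tends to $\gamma^2S''\ell(u)/u^2$, and \eqref{ell} applies. Writing $\alpha=-\gamma-c$ in \eqref{Ir}, we get
\[
\mathcal J_\infty(x)=\min_{\alpha\ge|x|}\Big\{\frac{(\alpha+\gamma)^2}{4\alpha}+\frac{\gamma^2}{4s^2}\Big(\frac1{|x|}-\frac1\alpha\Big)\Big\}.
\]
The minimum is attained at $\alpha=\max(|x|,|\gamma_*|)$, which gives the formula.
\end{proof}

\subsection{Large deviations for $\hat\theta_n$, $\hat\rho_n$ and $\hat d_n$}

\begin{proof}[Proof of Corollary \ref{dw}]
Here $p=q=2$. Write $Z=(Z^1,Z^2)$, and let $\approx$ denote exponential equivalence at speed $T$. Theorem \ref{main} shows that $\Xi_n$ and $\bS_n^{-1}$ are exponentially tight. By Chernoff's bound, $\av{V^2}\approx1$. Hence \eqref{rec} gives
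\begin{equation}\label{slow}
\av{|Z-UZ_-|^2}\approx0 .
\end{equation}
For $b>0$ we use the convex function
\[
\psi_b(\sigma)=\frac{(2b\sigma-1)^2}{8\sigma},\qquad \psi_b'(\sigma)=\frac{b^2}2-\frac1{8\sigma^2}.
\]

(a) Let $\Delta=1-\mathsf L$. We have $U=\Id$, $\beta=(0,1)^\top$ and $Z=(\kappa^{-3/2}X,\kappa^{-1/2}\Delta X)$. Put $\chi_n=\kappa(\hat\theta_n-1)$. Then
\begin{gather*}
\chi_n=\av{Z_-^1Z^2}/\av{(Z_-^1)^2},\qquad \kappa^{-1/2}\hat\varepsilon=Z^2-\chi_nZ_-^1,\\
|\Delta\hat\varepsilon-V|\le C\kappa^{-1/2}(1+|\chi_n|)|Z_-|,\qquad
2(1-\hat\rho_n)\av{\hat\varepsilon_-^2}=\av{(\Delta\hat\varepsilon)^2}-\hat\varepsilon_n^2/n .
\end{gather*}
In particular $\av{(\Delta\hat\varepsilon)^2}\approx1$. With \eqref{slow}, these relations show that the vector in (a) is exponentially equivalent to the image of $\Xi_n$ under \eqref{map}. This proves the LDP.

Let $I_d$ be the rate function of $\kappa\hat d_n$. For $c\in\cC$, the matrix $\Gamma(c)$ is diagonal, and $\sigma:=\Gamma(c)_{22}=1/(2(a-c_2))$. Thus $\frac12c^\top\Gamma(c)c\ge\psi_a(\sigma)$, with equality if $c_1=0$. This gives $I_d(x)\le\psi_a(1/x)$, which is \eqref{Id}.

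Conversely, consider a decomposition in \eqref{Ir} with $(S^{-1})_{22}=x$. If $x\ge2a$, then $S\ge\Gamma(c)$ gives $\sigma\le1/x\le1/(2a)$. So the cost is at least $\psi_a(1/x)$.

Now let $x<2a$. The path $x_v=(x_1,x_2)$ satisfies $\dot x_1=x_2$ and $\dot x_2=-\gamma_1\gamma_2x_1-ax_2+v$. Multiplying by $x_2$ and integrating gives $a\int x_2^2\le\int vx_2$, whence $a^2S(v)_{22}\le\int v^2$. Since $S_{22}\ge1/x$, Lemma \ref{det}(c) shows that the cost is at least
\[
\psi_a(\sigma)+\frac{a^2}{2s^2}\Big(\frac1x-\sigma\Big)_+ .
\]
When $r=0$, we may replace $s$ by $1$ here. If $x>2a\sqrt{1-s^{-2}}$, then $0<\psi_a'(1/x)<a^2/(2s^2)$. So the minimum over $\sigma$ is attained at $1/x$, which proves \eqref{Id}.

Finally, let $r=\infty$ and $EV_1^4>3$. Put $f(t)=\sin(\sqrt{\gamma_1\gamma_2}\,t)$, and let a bar denote the average over a period. The fourth cumulant is positive, so $\overline{\Lambda(\lambda f)}>\lambda^2/4$ for some small $\lambda>0$. For $u=\Lambda'(\lambda f)$ and $m=\overline{uf}$,
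\[
\overline{\ell(u)}=\lambda m-\overline{\Lambda(\lambda f)}<m^2 .
\]
The gain from $v$ to $x_2$ at the frequency of $f$ is $1/a$. Hence $v'=u1_{[-L,0]}$ satisfies $S^\circ(v')_{22}\ge(2m^2/a^2+o(1))L$. For large $L$, the ratio $\varpi=\cE_1(v')/S^\circ(v')_{22}$ is therefore less than $a^2/2$. The matrix $S^\circ(v')$ is diagonal. Taking $c=0$, $v=0$ and a suitable $\tau$, we get $I_d(x)\le\varpi/x$ for $x<2a$. On the other hand, $\psi_a(1/x)\sim a^2/(2x)$ as $x\to0$.

(b) Now $U=\diag(1,-1)$, $A=\diag(\gamma_1,\gamma_2)$ and $\beta=(1,-1)^\top$. The map $\Pi$ keeps the diagonal of a matrix, so $(\bS_n)_{12}\approx0$. By partial fractions, $2\kappa^{-1/2}X=Z^1+Z^2+o(1)|Z|$. Thus \eqref{slow} gives
\[
\hat\theta_n\approx\frac{(\bS_n)_{11}-(\bS_n)_{22}}{(\bS_n)_{11}+(\bS_n)_{22}}.
\]
It also shows that $2\kappa^{-1/2}\hat\varepsilon=(1-\hat\theta_n)Z^1+(1+\hat\theta_n)Z^2$, up to an error whose empirical mean square is $\approx0$. Consequently,
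\[
\hat\rho_n\approx\frac{(1-\hat\theta_n)^2(\bS_n)_{11}-(1+\hat\theta_n)^2(\bS_n)_{22}}{(1-\hat\theta_n)^2(\bS_n)_{11}+(1+\hat\theta_n)^2(\bS_n)_{22}}\approx-\hat\theta_n,\qquad \hat d_n\approx2(1-\hat\rho_n).
\]

As $c$ ranges over $\cC$, the matrix $\Gamma(c)$ ranges over all positive diagonal matrices, and $\frac12c^\top\Gamma(c)c=\sum_i\psi_{|\gamma_i|}(\Gamma(c)_{ii})$. Since $|\int_Gg\beta v\,dg|^2=\int_Gv^2dg$, Young's inequality gives $\cE_0(v)\ge\frac12\sum_i\gamma_i^2S(v)_{ii}$. We also have $\psi_b'<b^2/2$. So, if $r=0$ or $s=1$, a localized drift never lowers the cost, and the diagonal of $\bS_n$ has the rate function $\sum_i\psi_{|\gamma_i|}(S_{ii})$. Minimizing over $(S_{11},S_{22})=\tau(1+x,1-x)$ with $\tau>0$ gives \eqref{JII}.
\end{proof}

\section{Technical appendix}

\subsection{Proof of Lemma \ref{lin}}

(a) We first show that no left eigenvector $h$ of $A(c)$ satisfies $\Sigma h=0$. Otherwise $h^*g\beta=0$ for all $g\in G$. Then $h^*A(c)=h^*A$, so $h$ is a left eigenvector of $A$. Some component of $h$ in an eigenspace of $U$ is nonzero. That component is a left eigenvector of a companion matrix, and it is orthogonal to $(0,\dots,0,1)^\top$. No such vector exists.

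If $B$ is stable, the solution is $S=\int_0^\infty e^{tB}\Sigma e^{tB^\top}dt$, which commutes with $U$. Its kernel is invariant under $B^\top$ and lies in the kernel of $\Sigma$, so it is trivial. For the converse, if $h^*B=\mu h^*$ with $h\ne0$, then $2\operatorname{Re}\mu\;h^*Sh\le-h^*\Sigma h<0$.

(b) Put $B_n=A_n+\beta_nc^\top$. For fixed $m$,
\[
[U(\Id+B_n/\kappa)]^m=U^m\Big(\Id+\frac1\kappa\sum_{j=0}^{m-1}U^{-j}B_nU^j+O(\kappa^{-2})\Big).
\]
The average $m^{-1}\sum_jU^{-j}B_nU^j$ is close to $A(c)$ when $m$ and $n$ are large. Let $O>0$ solve $A(c)^\top O+OA(c)=-\Id$. It commutes with $U$, so $U$ is an isometry for the norm $(z^\top Oz)^{1/2}$. For a fixed large $m$, the displayed matrix therefore has operator norm at most $1-\delta/\kappa$ in this norm. Iterating gives the claim. \qed

\subsection{Proof of Lemma \ref{det}}

In this subsection $\|v\|$ is the norm in $L^2(\Omega)$.

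\smallskip
\textbf{Step I.} \emph{A partition of $\Omega$.} For integers $k\le n$, put $t_k=(k-n)/\kappa$ and $g_k=U^{n-k+1}$. We construct a partition of $\Omega$ into cells $\Omega_k$, $k\le n$, of measure $1/\kappa$. The cell $\Omega_k$ will lie within $o(1)$ of $(t_k,g_k)$, uniformly in $k$.

Fix $\epsilon>0$. Choose $m$ such that $\{U,\dots,U^m\}$ is $\epsilon$-dense in $G$ and $U^m=e^B$, where $B$ lies in the Lie algebra of $G$ and $\|B\|\le\epsilon$. Then $U_0=Ue^{-B/m}$ satisfies $U_0^m=\Id$ and $\|U_0^j-U^j\|\le\epsilon$ for $1\le j\le m$. So $U_0$ generates a $2\epsilon$-dense subgroup, of order $m_0\le m$. This subgroup has a Borel fundamental domain $D$ within $2\epsilon$ of the identity. If $n-k+1=lm_0+j$ with $1\le j\le m_0$, put
\[
\Omega_k=\big(-(l+1)m_0/\kappa,\ -lm_0/\kappa\big]\times U^{lm_0}U_0^jD .
\]
It remains to let $\epsilon\to0$ so slowly that $m_0=o(\kappa)$.

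\smallskip
\textbf{Step II.} \emph{Passage to continuous time.} Let $v\in L^2(\Omega)$ vanish outside $\Omega_1\cup\dots\cup\Omega_n$, and put $u_k=r_n\kappa\int_{\Omega_k}v$. Every $u\in\R^n$ arises in this way from a function that is constant on the cells. Since $T=\kappa r_n^2$, Jensen's inequality gives
\begin{equation}\label{jen}
T^{-1}\sum_k\ell(u_k)\le\cE_{r_n}(v),
\end{equation}
with equality if $v$ is constant on the cells.

Let $z^n=Z[u]_{k-1}/\sqrt T$ on $\Omega_k$. The first two components of $\Theta_n(u)$ are $\int z^n(z^n)^\top$ and $\int z^nv$. For $(t,g)\in\Omega_k$ and $(t',g')\in\Omega_j$, the maps $v\mapsto z^n$ and $v\mapsto z_v$ have the kernels
\[
1_{\{j<k\}}(\Id+A_n/\kappa)^{k-1-j}g_k^\top g_j\beta_n\qquad\text{and}\qquad1_{\{t'<t\}}e^{(t-t')A}g^\top g'\beta .
\]
Both are bounded by $Ce^{-\delta|t-t'|}$. By Step I and dominated convergence, their difference is bounded by $\varphi_n(t-t')$, where $\varphi_n\to0$ in $L^1(\R)$ and in $L^2(\R)$. The same holds for the kernels of the terminal values. The inequalities of Young and Cauchy--Schwarz now give, uniformly in $v$,
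\begin{equation}\label{transfer}
|\Theta_n(u)-\Theta(v)|\le o(1)(1+\|v\|^2).
\end{equation}

By \eqref{jen} and \eqref{transfer}, parts (a) and (b) follow from the next two statements.
\begin{itemize}
\item[(a$'$)] If $\Theta(v_n)\to\vartheta$, then $\liminf\cE_{r_n}(v_n)\ge K_r(\vartheta)$.
\item[(b$'$)] If $K_r(\vartheta)<\infty$, there are $v_n$ supported in $\{t\ge-o(T)\}$ such that $\Theta(v_n)\to\vartheta$ and $\limsup\cE_{r_n}(v_n)\le K_r(\vartheta)$.
\end{itemize}
In (a) and (a$'$) we may assume that the costs converge to a finite limit. Then $\|v_n\|=O(1)$, by \eqref{ell}. The maps $\Theta$ and $\Theta^\circ$ are continuous on $L^2$, and replacing $v$ by $v1_{\{|v|\le L,\,t\ge-L\}}$ does not increase any cost. By a diagonal argument, it is thus enough in (b$'$) to approximate the value and the cost of given $v$, or of given $v,v',\tau$, where $v$ and $v'$ are bounded and have compact support.

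For Gaussian noise $\cE_{r_n}=\cE_0$. So (a$'$) and (b$'$) hold with $K_0$, whatever the behaviour of $r_n$.

\smallskip
\textbf{Step III.} \emph{The case $r<\infty$.} If $r>0$, both statements follow from the identity $\cE_{r_n}(v)=(r/r_n)^2\cE_r(r_nv/r)$.

Let $r=0$. Then (b$'$) follows from \eqref{ell}. For (a$'$), write $v_n=v_n^\flat+v_n^\sharp$, where $v_n^\sharp=v_n1_{\{|v_n|>r_n^{-1/2}\}}$. Then $v_n^\sharp\to0$ in $L^1$, so $z_{v_n^\sharp}\to0$ in $L^2$ and uniformly. The functions $z_{v_n^\flat}$ are uniformly bounded. Hence $\Theta(v_n^\flat)\to\vartheta$. By \eqref{ell},
\[
\cE_{r_n}(v_n)\ge\cE_{r_n}(v_n^\flat)=(1+o(1))\,\cE_0(v_n^\flat),
\]
which proves (a$'$).

\smallskip
\textbf{Step IV.} \emph{The case $r=\infty$.} For (a$'$), we may assume that $v_n$ converges weakly to some $v$. Fix $L$, and let $\lambda$ be a bounded function on $\{t>-L\}$. We have $\ell_{r_n}(v_n)\ge\lambda v_n-r_n^{-2}\Lambda(r_n\lambda)$. Integrate, let $n\to\infty$ using (H-III), and take the supremum over $\lambda$. This gives
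\[
\liminf_n\cE_{r_n}(v_n1_{\{t>-L\}})\ge\cE_\infty(v1_{\{t>-L\}}).
\]
Let $\mathcal K$ be the operator $v\mapsto z_v$, and let $\mathcal K^*$ be its componentwise adjoint. Both are Hilbert--Schmidt on functions supported in $\{t>-L\}$. So we can let $L_n\to\infty$ so slowly that $v_n^\flat=v_n1_{\{t>-L_n\}}$ satisfies
\[
\mathcal Kv_n^\flat\to\mathcal Kv\ \text{ and }\ \mathcal K^*v_n^\flat\to\mathcal K^*v\ \text{ in }L^2,\qquad \liminf_n\cE_{r_n}(v_n^\flat)\ge\cE_\infty(v).
\]
The remainder $v_n^\sharp=v_n-v_n^\flat$ tends weakly to zero. Hence the cross terms in $\Theta(v_n)$ vanish in the limit, and $y(v_n^\sharp)\to0$. Since $\|S^\circ(v_n^\sharp)-S(v_n^\sharp)\|\le C|y(v_n^\sharp)|^2$, we obtain
\[
\Theta(v)+r_n^{-2}\Theta^\circ(r_nv_n^\sharp)\to\vartheta,\qquad \cE_{r_n}(v_n)=\cE_{r_n}(v_n^\flat)+r_n^{-2}\cE_1(r_nv_n^\sharp).
\]
Now (a$'$) follows from the definition of $K_\infty$, with $\tau=r_n^{-2}$.

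For (b$'$), let $v,v'$ be bounded, with compact support and finite costs. Put
\[
v_n(t,g)=v(t,g)+\frac1{r_n}\sum_{1\le j\le\tau r_n^2}v'(t+j\sqrt\kappa,g).
\]
The support of $v_n$ lies in a time interval of length $O(r_n^2\sqrt\kappa)=o(T)$. The pieces have disjoint supports, and their interactions in $\Theta$ decay exponentially with their distance. Hence $\Theta(v_n)\to\Theta(v)+\tau\Theta^\circ(v')$, and $\cE_{r_n}(v_n)\le\cE_{r_n}(v)+\tau\cE_1(v')$.

If $s_+>0$, then for every $\epsilon>0$, (H-III) gives $\ell(u)\le(1+\epsilon)u^2/(2s_+^2)+C_\epsilon$ for $u\ge0$. If $s_+=0$, then $v\le0$ almost everywhere. The negative half-line is treated in the same way. Thus $\limsup\cE_{r_n}(v)\le\cE_\infty(v)$, and (b$'$) follows.

\smallskip
\textbf{Step V.} \emph{Proof of} (c). The bound $K_r\ge s^{-2}K_0$ follows from (b$'$) and $\cE_{r_n}\ge s^{-2}\cE_0$. The level sets are bounded because $|\Theta(v)|\le C(1+\|v\|^2)$. We have $S(v)=\Pi\int_{-\infty}^0x_vx_v^\top dt$. Integrating the derivative of $\Pi(x_vx_v^\top)$ over $(-\infty,0]$ gives $\cL(S(v),M(v))=\Pi(y(v)y(v)^\top)$. These relations are preserved under limits. \qed

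\subsection{Proof of Lemma \ref{mart}}

Note that $H_n=o(n)$. Applying \eqref{DV} to $t_0\sum_kV_k^21_{\{|V_k|>R\}}$ shows that $V$ is regular. Under $P$, the event $\{|\av{V^2}-1|>\epsilon\}$ has probability exponentially small in $n$. So \eqref{ent} gives $\av{V^2}=1+o_Q(1)$. Applying \eqref{DV} to $\nu_k$, we see that the conditional variance $\sigma_k^2$ of $V_k$ satisfies
\begin{equation}\label{var}
\sigma_k^2\le C(1+h_k).
\end{equation}

(a) Write $\xi=\xi'+\xi''$, where $\xi'$ and $\xi''$ are the conditionally centred versions of $V1_{\{|V|\le R\}}$ and $V1_{\{|V|>R\}}$. By Azuma's inequality, the sums $\sum_j\psi_{k-j,n}\xi_j'$ have uniformly bounded fourth moments, so they form a regular array. By orthogonality, the array $\sum_j\psi_{k-j,n}\xi_j''$ has norm at most $C\|V1_{\{|V|>R\}}\|_2$. Letting $R\to\infty$ proves regularity. Next, by \eqref{var},
\[
E_n|Z[\xi]_n|^2\le\frac C\kappa\sum_ke^{-2\delta(n-k)/\kappa}(1+E_nh_k)\le C(1+T/\kappa)=o(T).
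\]

(b) The regularity of $\bZ[\xi]$ implies $E_n\max_k|\bZ[\xi]_k|^2=o(n)$. By \eqref{filt} and \eqref{chain},
\begin{equation}\label{max}
E_n\max_k|\bZ[u]_k|^2\le CE_n\sum_ku_k^2=O(a_n).
\end{equation}
Hence $n^{-1}\max_k|\bZ_k|^2=o_Q(1)$. By \eqref{var}, the trace of the predictable quadratic variation of the martingale $(na_n)^{-1/2}\sum_k\bZ_{k-1}\xi_k$ is at most
\[
\frac C{a_n}\tr\bS_n+C\,\frac{\max_k|\bZ_k|^2}n\cdot\frac{\sum_kh_k}{a_n}.
\]
We have $\|\bZ\|_2\le\|\bZ[\xi]\|_2+C\|w\|_2=O(1)$, so this bound is $o_Q(1)$. Lenglart's inequality gives the first claim. The second is the case $a_n=T_n$.

(c) Tightness follows from (a), (b), \eqref{max} and the bounds on $\|\bZ\|_2$ and $\|w\|_2$. Put $\mathbf F=\diag(U,F)$ and $\mathbf e=(0,\mathsf e)$. By \eqref{rec}, $\|\bZ-\mathbf F\bZ_--\mathbf eV\|_2\to0$. Also $\av{\bZ_-V}=\kappa^{-1/2}\bM_n=o_Q(1)$ and $|\bZ_n|^2/n=o_Q(1)$. So every limit satisfies
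\[
\bS=\mathbf F\bS\mathbf F^\top+\mathbf e\mathbf e^\top .
\]
Since $U$ is orthogonal and $F$ has spectral radius less than one, this forces $\bS=\diag(S,\Gamma_W)$ and $S=USU^\top$. Thus $\Pi S=S$.

Let $S_n$ and $M_n$ be the blocks of $\bS_n$ and $\bM_n$ that correspond to $Z$. Expand $U^\top Z_kZ_k^\top U$ by \eqref{rec}, sum over $k$, and divide by $T$. The result is
\begin{multline*}
\kappa(U^\top S_nU-S_n)+U^\top Y_nY_n^\top U\\
=AS_n+S_nA^\top+\beta M_n^\top+M_n\beta^\top+\beta\beta^\top+o_Q(1).
\end{multline*}
The map $\Pi$ annihilates the first term on the left. Applying $\Pi$ and passing to the limit gives $\Pi(yy^\top)=\cL(S,M)+\Sigma$. \qed

\begin{thebibliography}{99}

\bibitem{And} T. W. Anderson, On asymptotic distributions of estimates of parameters of stochastic difference equations, \emph{Ann. Math. Statist.} 30 (1959), 676--687.

\bibitem{BaP} M. Badreau and F. Pro\"ia, Consistency and asymptotic normality in a class of nearly unstable processes, arXiv:2211.03385.

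\bibitem{Ber} B. Bercu, On large deviations in the Gaussian autoregressive process: stable, unstable and explosive cases, \emph{Bernoulli} 7 (2001), 299--316.

\bibitem{BGR} B. Bercu, F. Gamboa and A. Rouault, Large deviations for quadratic forms of stationary Gaussian processes, \emph{Stochastic Process. Appl.} 71 (1997), 75--90.

\bibitem{BP} B. Bercu and F. Pro\"ia, A sharp analysis on the asymptotic behavior of the Durbin--Watson statistic for the first-order autoregressive process, \emph{ESAIM Probab. Stat.} 17 (2013), 500--530.

\bibitem{BR} B. Bercu and A. Richou, Large deviations and concentration inequalities for the Ornstein--Uhlenbeck process without tears, arXiv:1602.02092.

\bibitem{BDP} S. V. Bitseki Penda, H. Djellout and F. Pro\"ia, Moderate deviations for the Durbin--Watson statistic related to the first-order autoregressive process, \emph{ESAIM Probab. Stat.} 18 (2014), 308--331.

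\bibitem{CW} N. H. Chan and C. Z. Wei, Limiting distributions of least squares estimates of unstable autoregressive processes, \emph{Ann. Statist.} 16 (1988), 367--401.

\bibitem{CDG} N. A. Cook, R. Ducatez and A. Guionnet, Full large deviation principles for the largest eigenvalue of sub-Gaussian Wigner matrices, arXiv:2302.14823.

\bibitem{DZ} A. Dembo and O. Zeitouni, \emph{Large Deviations Techniques and Applications}, 2nd ed., Springer, New York, 1998.

\bibitem{DE} P. Dupuis and R. S. Ellis, \emph{A Weak Convergence Approach to the Theory of Large Deviations}, Wiley, New York, 1997.

\bibitem{FP} D. Florens-Landais and H. Pham, Large deviations in estimation of an Ornstein--Uhlenbeck model, \emph{J. Appl. Probab.} 36 (1999), 60--77.

\bibitem{GH} A. Guionnet and J. Husson, Large deviations for the largest eigenvalue of Rademacher matrices, \emph{Ann. Probab.} 48 (2020), 1436--1465.

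\bibitem{JYY} H. Jiang, G. Yang and M. Yu, Moderate deviations for the mildly stationary autoregressive model with dependent errors, arXiv:1510.02862.

\bibitem{KP} M. I. Kadec and A. Pe\l czy\'nski, Bases, lacunary sequences and complemented subspaces in the spaces $L_p$, \emph{Studia Math.} 21 (1962), 161--176.

\bibitem{MWY} Y. Miao, Y. Wang and G. Yang, Moderate deviations principle for empirical covariance from a unit root, arXiv:1207.4031.

\bibitem{Ph} P. C. B. Phillips, Towards a unified asymptotic theory for autoregression, \emph{Biometrika} 74 (1987), 535--547.

\bibitem{PM} P. C. B. Phillips and T. Magdalinos, Limit theory for moderate deviations from a unit root, \emph{J. Econometrics} 136 (2007), 115--130.

\bibitem{Pr} F. Pro\"ia, Moderate deviations in a class of stable but nearly unstable processes, \emph{J. Statist. Plann. Inference} 208 (2020), 66--81; arXiv:1905.02618.

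\bibitem{Wo} J. Worms, Moderate deviations for stable Markov chains and regression models, \emph{Electron. J. Probab.} 4 (1999), no. 8, 1--28.

\end{thebibliography}

\end{document}
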